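# The Optimal Depth Separation in Norm-Bounded Infinite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples depth can save when ReLU networks of unrestricted width are trained with weight decay. Parkinson, Ongie, Willett, Shamir and Srebro gave a task in dimension $2d$ that depth 3 learns from $O(d^{15}/\varepsilon^2)$ samples, while depth 2 needs $2^{\Omega(d)}$. We lower the first bound to $\tilde O(d^4/\varepsilon)$ under the same input distribution. We lower it to $\tilde O(d^3/\varepsilon)$ for the task of deciding whether two correlated unit vectors form an acute angle. On that task, depth 2 with $2^{o(d)}$ samples is asymptotically no better than predicting zero. The exponent 3 is optimal among distributions with well-separated samples: whatever a fixed depth learns to constant error from $m$ samples, depth 2 learns from $\exp(\tilde O(m^{1/3}))$ samples. This converse rests on a tight, dimension-free bound on the norm a depth-2 network needs to simulate a deeper one.

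## 1 Introduction

A neural network with small weights can generalize however many units it has (Bartlett, 1996; Neyshabur et al., 2015; Golowich et al., 2018). It is therefore natural to leave the width unrestricted and to control only the sum of squared weights. In this model, the benefit of depth is measured by the number of samples needed to learn.

Most depth separations count units instead (Eldan and Shamir, 2016; Daniely, 2017; Venturi et al., 2022). Recent results of that kind cover Lipschitz targets (Safran et al., 2025), Gaussian and product distributions (Bortolotto et al., 2026; Zhu and Ren, 2027), and all adjacent depths at exponentially large scales (Safran, 2026). The effect of depth on the norm needed to represent or approximate a function is studied by Ongie et al. (2020), Nakhleh and Nowak (2026) and Maiale (2026).

Parkinson et al. (2024) proved a separation in the sample complexity of weight decay itself, and to our knowledge their bounds are the best available. Depth 3 learns their target from $O(d^{15}/\varepsilon^2)$ samples, while depth 2 has loss at least $10^{-4}$ until it receives $2^{\Omega(d)}$ samples. They conjectured that the depth-3 bound can be reduced, and asked whether the target can have a bounded Lipschitz constant. We settle both questions, and we determine how large such a separation can be.

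**Theorem 1.1 (Depth Separation, Informal).** *There is a task on $\mathbb R^{2d}$ whose sample complexity under weight decay is $2^{\Omega(d)}$ at depth 2 and $\tilde\Theta(d^3)$ at every fixed depth $L\ge3$.*

**Theorem 1.2 (No Larger Depth Separation, Informal).** *Suppose the samples of a task are well separated. If some fixed depth learns it to constant error from $m$ samples, then depth 2 learns it from $\exp(\tilde O(m^{1/3}))$ samples. If depth 2 learns it from $m$ samples, then every fixed depth learns it from $\tilde O(m)$ samples.*

Thus three layers already attain the largest advantage that any fixed depth has over two. The table compares the bounds. Its last column is the depth-2 loss when fewer samples than stated are available.

| | Inputs | Depth 3 suffices | Depth 2 needs | Loss |
|---|---|---|---|---|
| Parkinson et al. | uniform | $O(d^{15}/\varepsilon^2)$ | $2^{\Omega(d)}$ | $10^{-4}$ |
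| Theorem 5.2 | uniform | $\tilde O(d^4/\varepsilon)$ | $2^{\Omega(d)}$ | $0.49$ |
| Theorem 5.2, any $\kappa>0$ | uniform | $\tilde O(d^{4+4\kappa}/\varepsilon)$ | $d^{\kappa d/8}$ | $0.49$ |
| Theorem 5.1 | correlated | $\tilde O(d^3/\varepsilon)$, tight in $d$ | $2^{\Omega(d)}$ | $0.99$ |

The target in Theorem 1.1 is the sign of $\langle u,v\rangle$, where the inner product has density proportional to $t^{-2}$ on $1/d\le|t|\le1/2$. One hidden layer computes the inner product with total weight $\tilde O(\sqrt d)$, and a second amplifies it by $d$. The sample complexity is the square of the product, $\tilde O(d^3)$. At depth 2, the harmonic analysis of Daniely (2017) reduces the problem to polynomial approximation, and the heavy tail forces degree $\Omega(d)$. This step is a spherical analogue of lifting the approximate degree of majority to a communication lower bound (Paturi, 1992; Sherstov, 2011).

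For Theorem 1.2, we show that $m$ samples can be interpolated with total weight $\tilde O(\sqrt m)$. A norm-minimizing learner therefore returns a network whose layer norms have product $T=\tilde O(\sqrt m)$. We split its first layer at rank $k$. A depth-2 network handles the top $k$ directions by brute force, at cost $\exp(\tilde O(k))$. The other directions move the hidden layer by a relative amount at most $k^{-1/2}$, and their effect is captured at cost $\exp(\tilde O(T/\sqrt k))$. The two costs balance at $k=T^{2/3}$.

Our contributions are thus:

1. Separations with much smaller depth-3 sample complexity, in which depth 2 does almost no better than the zero predictor.
2. A converse that identifies the optimal exponent, both for representation cost and for sample complexity.

### 1.1 Outline

Section 2 defines the representation cost, and Section 3 states our approximation results. Section 4 describes the learning rules. The main theorems are stated in Section 5 and proved in Sections 6 and 7. Section 8 discusses limitations. Appendix A proves the supporting results.

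### 1.2 Notation

Inputs are $x=(u,v)\in\mathcal X_d=\mathbb S^{d-1}\times\mathbb S^{d-1}$, so $\|x\|=\sqrt2$. A *task* is a distribution of $x$ together with labels $y=f^*(x)\in[-1,1]$. We write $\mathscr L(f)=\mathbb E(f(x)-y)^2$, and $\mathscr L_S(f)$ for the average loss on an i.i.d. sample $S$ of size at least 2.

The constants $C,c>0$ may change from line to line. They depend only on the fixed parameters $L,\alpha,r$ introduced below. The notation $\tilde O$ also hides logarithmic factors in its arguments and in $1/\varepsilon$. For $w$ uniform on $\mathbb S^{d-1}$ and a unit vector $e$, we use the standard bound
$$\mathbb P(\langle w,e\rangle\ge s)\le e^{-ds^2/2}\qquad(s\ge0).\tag{1}$$

## 2 Norm-Based Control in Infinite-Width Networks

Let $\mathcal N_L$ be the set of functions on $\mathcal X_d$ of the form
$$f_\phi(x)=w_L^\top[W_{L-1}[\cdots[W_1x+b_1]_+\cdots]_++b_{L-1}]_++b_L,$$
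with arbitrary finite widths. The *representation cost* is $R_L(f)=\inf\{\|\phi\|^2/L:f_\phi=f\}$, where $\|\phi\|^2$ sums the squares of all weights and biases. For $g\in\mathcal N_2$ we also use the *total weight*
$$V(g)=\inf\Big\{\sum_i|a_i|\sqrt{\|w_i\|^2+b_i^2}\ :\ g=\sum_ia_i[\langle w_i,\cdot\rangle+b_i]_+\Big\}.$$

**Lemma 2.1.**

(a) *If $g\in\mathcal N_2$, then $R_2(g)\le V(g)\le R_2(g)+1$, and $R_L(g)\le4V(g)^{2/L}$ for all $L\ge2$.*

(b) *Let $V(g)\le B$ and $f=\sum_ia_i[c_ig+b_i]_+$, where $|c_i|\le1$, $|b_i|\le B$ and $\sum_i|a_i|\le A$. Then $R_L(f)\le4(AB)^{2/L}$ for all $L\ge3$.*

(c) *If $R_L(f)\le M$, then $f(x)=\gamma F\big((x,1)/\sqrt3\big)$, where $\gamma=\sqrt3(M+1)^{L/2}$ and $F$ is a bias-free depth-$L$ network whose layers have Frobenius norm at most 1.*

For $0<r\le1$ and $x_i\in\mathcal X_d$, the *cap*
$$x\mapsto 2r^{-2}\big[\langle x_i,x\rangle-2+r^2/2\big]_+\tag{2}$$
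equals 1 at $x_i$, vanishes when $\|x-x_i\|\ge r$, and has total weight at most $5/r^2$. Hence any labels in $[-1,1]$ on $m$ points that are $r$-separated have an interpolant with $V\le5m/r^2$.

## 3 Norm-Based Depth Separation in Approximation

Safran et al. (2019) and Venturi et al. (2022) approximated radial functions and deep networks by shallow networks whose size is exponential in a power of the inverse accuracy. For the weight-decay cost, we find the exact power of the norm that appears in the exponent.

**Theorem 3.1.** *Let $L\ge3$, $M\ge1$, $0<\eta\le1$ and $R_L(f)\le M$. There is $g\in\mathcal N_2$ with $\|f-g\|_\infty\le\eta$ and*
$$\log(1+V(g))\le C\,(M^{L/2}/\eta)^{2/3}\log^{2L}(2M/\eta).$$

The bound does not involve the dimension. At depth 3 and constant accuracy, it says that $R_2\le\exp(\tilde O(R_3))$. The next task shows that the exponent $2/3$ cannot be lowered at any depth.

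**Definition 3.2 (Angle task).** Let $\nu_d$ have density $\frac1{2(d-2)t^2}$ on $\{1/d\le|t|\le1/2\}$. Draw $t\sim\nu_d$, draw $u$ uniformly from $\mathbb S^{d-1}$, and draw $v$ uniformly among unit vectors with $\langle u,v\rangle=t$. The label is $y=\operatorname{sign}(t)$.

**Proposition 3.3.** *For the angle task and $d\ge8$:*

(a) *For each $L\ge3$ there is $f\in\mathcal N_L$ with $\mathscr L(f)=0$ and $R_L(f)^{L/2}\le Cd^{3/2}\log d$.*

(b) *Every $g\in\mathcal N_2$ satisfies $\mathscr L(g)\ge1-C\sqrt{\log\big(d(1+V(g))\big)/d}$.*

## 4 Infinite-Width Norm-Based Learning Rules

We use the rules of Parkinson et al. (2024). Fix $\alpha\ge1$.

**Definition 4.1.** For $\theta>0$, the rule $\mathcal A_L^{\theta,\alpha}$ returns any $f\in\mathcal N_L$ such that
$$\mathscr L_S(f)\le\alpha\theta\quad\text{and}\quad R_L(f)\le\alpha\inf\{R_L(g):\mathscr L_S(g)\le\theta\}.$$
The oracle rule $\mathcal A_L^*$ returns the function of least population loss among those that are Pareto optimal for $(\mathscr L_S,R_L)$.

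Our lower bounds cover a larger set of outputs. Let $\mathcal F_L(S)$ consist of all $f\in\mathcal N_L$ such that $R_L(f)\le\alpha R_L(g)$ for every interpolant $g\in\mathcal N_L$ of $S$. This set contains every output of $\mathcal A_L^{\theta,\alpha}$. It also contains every Pareto optimal function, since a cheaper interpolant would dominate such a function. In particular, it contains $\mathcal A_L^*(S)$ and every minimizer of the weight-decay objective.

The next lemma is a consequence of the optimistic rates of Srebro et al. (2010).

**Lemma 4.2.** *Let $L\ge2$, $M\ge1$ and $\delta\in(0,1)$, and consider any task.*

(a) *With probability at least $1-\delta$, every $f$ with $R_L(f)\le M$ satisfies*
$$\mathscr L(f)\le\mathscr L_S(f)+\sqrt{Z\mathscr L_S(f)}+Z,\qquad Z=CM^L\,\frac{\log^3|S|+\log(2/\delta)}{|S|}.$$

(b) *Let $0<\theta\le1$, and suppose some $f_0$ has $R_L(f_0)\le M$ and $\mathscr L(f_0)\le3\theta/4$. If $|S|\ge\tilde O(M^L/\theta)\log(2/\delta)$, then $\mathscr L(\mathcal A_L^{\theta,\alpha}(S))\le3\alpha\theta$ with probability at least $1-\delta$.*

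Our converse applies to tasks whose samples are well separated.

**Definition 4.3.** For $0<r\le1$, a task is *$(m,r)$-spread* if two independent inputs satisfy $\mathbb P(\|x-x'\|<r)\le1/(10m^2)$.

If $u$ is uniform on the sphere, then (1) gives
$$\mathbb P(\|x-x'\|<1)\le\mathbb P(\langle u,u'\rangle>1/2)\le e^{-d/8}.\tag{3}$$
So for large $d$, both the uniform distribution and the angle task are $(m,1)$-spread for all $m\le e^{d/32}$.

**Lemma 4.4.** *For an $(m,r)$-spread task and $|S|=m$, with probability at least $0.9$ the sample has an interpolant with $V\le C\sqrt m\log^4m$. On this event, every $f\in\mathcal F_L(S)$ satisfies $R_L(f)^L\le Cm\log^8m$.*

Bubeck et al. (2020) obtained total weight $\tilde O(\sqrt m)$ for approximate memorization of well-dispersed data. Here we need exact interpolation, and we assume no isotropy.

## 5 Main Results: The Optimal Depth Separation in Learning

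Throughout this section, $L\ge3$ is fixed and $\delta\in(0,1)$.

**Theorem 5.1 (Depth Separation in Learning).** *For the angle task and all sufficiently large $d$, the following hold.*

1. *If $|S|=m\le e^{d/32}$, then with probability at least $1-e^{-d/16}$ every $f\in\mathcal F_2(S)$ has*
$$\mathscr L(f)\ge1-C\sqrt{\log(md)/d}.$$
2. *If $\varepsilon\in(0,1)$, $\theta=\varepsilon/(3\alpha)$ and $|S|\ge\tilde O(d^3/\varepsilon)\log(2/\delta)$, then $\mathscr L(\mathcal A_L^{\theta,\alpha}(S))\le\varepsilon$ with probability at least $1-\delta$.*
3. *If $|S|\le d^3/\log^{6L+12}d$, then with probability at least $0.9$ every $f\in\mathcal F_L(S)$ has $\mathscr L(f)\ge0.99$.*

The next theorem keeps the input distribution of Parkinson et al. The zero predictor has loss about $1/2$ on its target.

**Theorem 5.2 (Depth Separation for Uniform Inputs).** *Let $x$ be uniform on $\mathcal X_d$ and $y=\sin(Kd\langle u,v\rangle)$. For all sufficiently large $d$ and all $K\ge100$, the following hold.*

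1. *If $|S|\le K^{d/8}$, then with probability at least $1-K^{1/2-d/4}$ every $f\in\mathcal F_2(S)$ has $\mathscr L(f)\ge0.49$.*
2. *If $\varepsilon\in(0,1)$, $\theta=\varepsilon/(3\alpha)$ and $|S|\ge\tilde O(K^4d^4/\varepsilon)\log(2/\delta)$, then $\mathscr L(\mathcal A_L^{\theta,\alpha}(S))\le\varepsilon$ with probability at least $1-\delta$.*

Say that depth $\ell$ *can reach error $\varepsilon$ from $m$ samples* if, with probability at least $1/2$ over $|S|=m$, some $f\in\mathcal F_\ell(S)$ has $\mathscr L(f)\le\varepsilon$. By Markov's inequality, this holds whenever $\mathbb E\,\mathscr L(\mathcal A_\ell^*(S))\le\varepsilon/2$.

**Theorem 5.3 (No Larger and No Reverse Depth Separation).** *Consider an $(m,r)$-spread task in any dimension, and let $0<\varepsilon\le1/2$.*

1. *Suppose depth $L$ can reach error $\varepsilon$ from $m$ samples. Then $\mathscr L(\mathcal A_2^{2\varepsilon,\alpha}(S'))\le6\alpha\varepsilon$ with probability at least $1-\delta$ whenever*
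$$|S'|\ge\exp\big(\tilde O((m/\varepsilon)^{1/3})\big)\log(2/\delta).$$
2. *Suppose depth 2 can reach error $\varepsilon$ from $m$ samples. Then $\mathscr L(\mathcal A_L^{2\varepsilon,\alpha}(S'))\le6\alpha\varepsilon$ with probability at least $1-\delta$ whenever $|S'|\ge\tilde O(m/\varepsilon)\log(2/\delta)$.*

**Remark 5.4.** Part 1 shows that no spread family can improve the exponent in Theorem 5.1. If a fixed depth reaches every constant error from $O(d^{3-c})$ samples, then depth 2 does so from $2^{o(d)}$ samples. For spread tasks, Part 2 replaces the bound $O\big(\varepsilon^{-2}(d+m^{(d+3)/(d-1)})^6\big)$ of Parkinson et al. (2024, Theorem 5.2) by one that is nearly linear in $m$.

The separation also holds with a bounded Lipschitz constant. The idea of placing a hard function on a well-separated set is due to Safran et al. (2025).

**Corollary 5.5.** *For large $d$, there is a task with a 2-Lipschitz target that satisfies Part 2 of Theorem 5.1, and for which every $f\in\mathcal F_2(S)$ has $\mathscr L(f)\ge0.98$ whenever $|S|\le e^{cd}$.*

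## 6 Proof of Depth Separation in Learning

### 6.1 Proof of Theorem 5.1

*Part 1.* By (3), the sample is 1-separated except with probability $m^2e^{-d/8}\le e^{-d/16}$. The caps (2) then give an interpolant with $V\le5m$. By Lemma 2.1(a), every $f\in\mathcal F_2(S)$ has $V(f)\le5\alpha m+1$. Apply Proposition 3.3(b).

*Part 2.* Apply Lemma 4.2(b) to the network of Proposition 3.3(a), with $M^L=Cd^3\log^2d$.

*Part 3.* Let $m=|S|$. On the event of Lemma 4.4, every $f\in\mathcal F_L(S)$ has $R_L(f)^L\le Cm\log^8m$. Theorem 3.1 gives $g\in\mathcal N_2$ with $\|f-g\|_\infty\le10^{-3}$ and
$$\log(1+V(g))\le Cm^{1/3}\log^{2L+3}d\le Cd/\log d.$$
By Proposition 3.3(b), $\mathscr L(g)\ge1-o(1)$. Hence $\sqrt{\mathscr L(f)}\ge0.999-o(1)$. ∎

### 6.2 Proof of Theorem 5.2

*Part 1.* For $m$ uniform inputs and $r<1$, the probability that two are within distance $r$ is at most $m^2r^{d-1}$ (Parkinson et al., 2024, Appendix A.5). With $r=K^{-1/2}$, this is at most $K^{1/2-d/4}$. Outside this event, the caps (2) show that every $f\in\mathcal F_2(S)$ has $V(f)\le6\alpha K^{1+d/8}$. Lemma A.6 gives $\mathscr L(f)\ge0.49$.

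*Part 2.* Apply Lemma 4.2(b) to the network of Lemma A.8. ∎

### 6.3 Proof of Corollary 5.5

Let $c$ be small and put $M=5\alpha e^{cd}$. By Proposition 3.3(b), every $g$ with $R_2(g)\le M$ has loss at least $0.99$ on the angle task.

Draw $\lceil e^{3cd}\rceil$ labelled points from that task. By (3) and Lemma 4.2(a), with positive probability they are 1-separated and every such $g$ has average loss at least $0.98$ on them. Fix such points, and let the new task be uniform on them.

The labels are 2-Lipschitz on this set, so by McShane's theorem and clipping they extend to a 2-Lipschitz function $\mathbb R^{2d}\to[-1,1]$. The network of Proposition 3.3(a) still has zero loss, which gives the upper bound. If $|S|\le e^{cd}$, the caps (2) show that every $f\in\mathcal F_2(S)$ has $R_2(f)\le M$, which gives the lower bound. ∎

## 7 Proof of No Larger and No Reverse Depth Separation

Suppose depth $\ell$ can reach error $\varepsilon$ from $m$ samples. That event has probability at least $1/2$, so it intersects the event of Lemma 4.4. There is therefore a fixed $f\in\mathcal N_\ell$ with
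$$\mathscr L(f)\le\varepsilon\quad\text{and}\quad R_\ell(f)^\ell\le Cm\log^8m.$$

*Part 1.* Take $\ell=L$ and apply Theorem 3.1 with $\eta=\sqrt\varepsilon/5$. We obtain $g\in\mathcal N_2$ with $\mathscr L(g)\le1.44\varepsilon$ and $R_2(g)\le\exp(\tilde O((m/\varepsilon)^{1/3}))$. Apply Lemma 4.2(b) at depth 2 with $\theta=2\varepsilon$.

*Part 2.* Take $\ell=2$. Lemma 2.1(a) gives $R_L(f)^L\le4^L(R_2(f)+1)^2\le Cm\log^8m$. Apply Lemma 4.2(b) at depth $L$ with $\theta=2\varepsilon$. ∎

## 8 Conclusion

Among spread tasks, the largest advantage of a fixed depth over depth 2 is $m$ samples against $\exp(\tilde\Theta(m^{1/3}))$. Depth 3 attains it on the problem of telling acute angles from obtuse ones.

Some questions remain. Our optimality statements hold up to logarithmic factors whose exponents grow with the depth. For the uniform distribution alone, we show only that the best exponent lies between 3 and 4. Theorem 3.1 needs no assumption on the distribution, but Theorem 5.3 does, and we do not know whether clustered inputs allow a larger gap in sample complexity. Finally, our results concern approximate global minimizers and say nothing about how to find them.

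## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- P. Bartlett. For valid generalization the size of the weights is more important than the size of the network. NeurIPS, 1996.
- J. Blanchet, Y. Hamoudi, M. Szegedy and G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094, 2025.
- C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- A. Daniely. Depth separation for neural networks. COLT, 2017.
- R. DeVore and G. Lorentz. *Constructive Approximation.* Springer, 1993.
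- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024. arXiv:2402.08808.
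- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC, 1992.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? COLT, 2019.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. COLT, 2025.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
- G. Szegő. *Orthogonal Polynomials.* AMS, 4th edition, 1975.
- L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
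- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2027.

## A Technical Lemmas & Proofs

### A.1 Bounding the representation cost

*Proof of Lemma 2.1.* (a) By rescaling its units, we can write $g$ with no output bias and with both layers of squared norm arbitrarily close to $V(g)$. Thus $R_2\le V$. The bound $V\le R_2+1$ follows from the AM–GM inequality and $|b_2|\le(b_2^2+1)/2$.

Suppose a network has biases only in its first layer, and let $\Pi$ be the product of its layer norms. Rescaling the layers to have equal norms shows that $R_L\le\Pi^{2/L}$. We can add a layer by replacing the output row $w$ with two ReLU units $\pm w$, followed by the output row $(1,-1)$. This doubles $\Pi$. Hence $R_L(g)\le(2^{L-2}V(g))^{2/L}\le4V(g)^{2/L}$.

(b) Up to an arbitrarily small increase of $B$, write $g$ with both layers of squared norm at most $B$, and let $\beta$ be its output row. Add a first-layer unit with constant value $\sqrt B$. Take second-layer rows $\sqrt{|a_i|}\,(c_i\beta,\ b_i/\sqrt B)$ and output weights $\operatorname{sign}(a_i)\sqrt{|a_i|}$. The three squared layer norms are at most $2B$, $2AB$ and $A$, so $\Pi\le2AB$. Add layers as in (a).

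(c) Choose parameters with $\|\phi\|^2\le LM+1$. Absorb the biases by passing a unit with constant value 1 through the $L-1$ hidden layers. The squared layer norms now sum to at most $L(M+1)$. Apply the AM–GM inequality and normalize. ∎

**Lemma A.1.** *Let $B\ge1$. On any subset of $\mathcal X_d$ where $|\langle w,x\rangle|\le B$, the function $\cos(\langle w,x\rangle+\vartheta)$ is a uniform limit of networks with $V\le CB(\|w\|+B)$.*

*Proof.* For $\psi(s)=\cos(s+\vartheta)$ and $|s|\le B$,
$$\psi(s)=\psi(-B)+\psi'(-B)[s+B]_++\int_{-B}^B\psi''(b)[s-b]_+\,db.$$
Replace the integral by Riemann sums. ∎

### A.2 Simulating deep networks at depth 2

As in Barron (1993) and Venturi et al. (2022), we pass through Fourier expansions. For a function $h$ on the unit ball $\mathbb B\subset\mathbb R^{2d+1}$, let
$$\|h\|_*=\inf\Big\{\sum_j|c_j|(1+\|\xi_j\|)^{1/2}\ :\ h(z)=\sum_jc_je^{i\langle\xi_j,z\rangle}\text{ on }\mathbb B\Big\},$$
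where the sums are countable. The weight is submultiplicative, so $\|hh'\|_*\le\|h\|_*\|h'\|_*$.

The restriction of $[s]_+$ to $[-1,1]$ extends to a continuous, periodic, piecewise linear function, whose Fourier coefficients are $O(j^{-2})$. By homogeneity,
$$\big\|[\langle w,\cdot\rangle+b]_+\big\|_*\le C(\|w\|+|b|).\tag{4}$$

For $\Lambda\ge1$ and $a\ge0$, call a real function $h$ on $\mathbb B$ *$(\Lambda,a)$-simple* if $\|h\|_\infty\le1$ and, for each integer $l\ge1$, there is a real function $h_l$ with
$$\|h-h_l\|_\infty\le2^{-l}\quad\text{and}\quad\|h_l\|_*\le\exp(\Lambda l^a2^l).$$
This property is preserved by linear combinations whose absolute coefficients sum to at most 1.

The next lemma shows that an extra layer costs only logarithmic factors in the exponent. It adapts the telescoping of multilevel Monte Carlo (Giles, 2008), which plays a similar role for nested expectations in Blanchet et al. (2025) and Sun et al. (2026).

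**Lemma A.2.** *If $h$ is $(\Lambda,a)$-simple and $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\varphi(0)=0$, then $\varphi\circ h$ is $(C_a\Lambda,a+2)$-simple, where $C_a$ depends only on $a$.*

*Proof.* Clearly $\|\varphi\circ h\|_\infty\le1$. Fix $l$, and put $q=l+1$ and $h_0=0$. For $1\le i\le q$, let $s_i=2^i(h_i-h_{i-1})/3$. Then
$$|s_i|\le1,\qquad\|s_i\|_*\le\exp(2\Lambda q^a2^i),\qquad h_q=3\sum_i2^{-i}s_i.$$
On $[-1,1]^q$, the function $G(t)=\varphi(3\sum_i2^{-i}t_i)$ is bounded by 3 and is $3\cdot2^{-i}$-Lipschitz in $t_i$.

By Jackson's theorem (DeVore and Lorentz, 1993), there are linear operators $J_n$ of norm 1 from $C[-1,1]$ to the polynomials of degree at most $n$, with $\|J_n\psi-\psi\|_\infty\le C\operatorname{Lip}(\psi)/n$. Apply $J_{n_i}$ in the variable $t_i$, where $n_i=C'q2^{q-i}$ and $C'$ is a large integer constant. This gives a polynomial $p$ with $|p|\le3$ on the cube and
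$$\|p-G\|_\infty\le\sum_i\frac{3C2^{-i}}{n_i}\le2^{-q}.$$
Consequently $p(s_1,\dots,s_q)$ is within $2\cdot2^{-q}=2^{-l}$ of $\varphi\circ h$.

The tensor Chebyshev coefficients of $p$ are at most $3\cdot2^q$ in absolute value. The absolute coefficients of the $n$th Chebyshev polynomial sum to at most $3^n$. So the absolute monomial coefficients of $p$ sum to at most $\exp(C\sum_in_i)$. By submultiplicativity,
$$\log\|p(s_1,\dots,s_q)\|_*\le\sum_{i=1}^qn_i\,(C+2\Lambda q^a2^i)\le C\Lambda q^{a+2}2^q\le C_a\Lambda l^{a+2}2^l.\qquad∎$$

*Proof of Theorem 3.1.* Take $F$ and $\gamma$ from Lemma 2.1(c), and put $T=\lceil3\gamma/\eta\rceil$ and $k=\lceil T^{2/3}\rceil$. It suffices to approximate $F$ within $3/T$ by a depth-2 network with $\log V\le CT^{2/3}\log^{2L}T$.

*Step 1: splitting the first layer.* Write $F=H\circ\Phi$, where $\Phi(z)=[W_1z]_+$ and $H$ consists of the remaining layers. Both maps are 1-Lipschitz. Let $U$ project onto the span of the top $\min(k,2d+1)$ right singular vectors $p_i$ of $W_1$. Since $\|W_1\|_F\le1$, we have $\|W_1(I-U)\|_{\rm op}\le k^{-1/2}$. Thus
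$$e(z)=\sqrt k\,\big(\Phi(z)-\Phi(Uz)\big)$$
has norm at most 1 on $\mathbb B$. For a unit vector $a$, (4) and Cauchy–Schwarz give $\|\langle a,e\rangle\|_*\le C\sqrt k$. So $\langle a,e\rangle$ is $(C\log T,0)$-simple.

For $\zeta$ in the range of $U$, define $F_\zeta(z)=H(\Phi(\zeta)+k^{-1/2}e(z))$. Since $F(z)=H(\Phi(Uz)+k^{-1/2}e(z))$,
$$|F_\zeta(z)-F(z)|\le\|\zeta-Uz\|.\tag{5}$$

*Step 2: approximating $F_\zeta$.* Consider a unit $j$ in layer $\ell\in\{2,\dots,L\}$, where layer $L$ is the output. Let $\rho_j$ be the norm of its incoming weights, and discard units with $\rho_j=0$. Let $\beta_j$ be its pre-activation when $H$ receives $\Phi(\zeta)$. Write its pre-activation on input $\Phi(\zeta)+k^{-1/2}e(z)$ as $\beta_j+k^{-1/2}\rho_j\psi_j(z)$.

For $\ell=2$, we have $\psi_j=\langle a,e\rangle$ with $a$ a unit vector. For $\ell>2$,
$$\psi_j=\sum_i\frac{(W_\ell)_{ji}\,\rho_i}{\rho_j}\,\varphi_i(\psi_i),\qquad\varphi_i(s)=\frac{\sqrt k}{\rho_i}\Big(\big[\beta_i+\rho_is/\sqrt k\big]_+-[\beta_i]_+\Big).$$
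Each $\varphi_i$ is 1-Lipschitz and vanishes at 0. By Cauchy–Schwarz, the absolute coefficients sum to at most $\|W_{\ell-1}\|_F\le1$. Applying Lemma A.2 in each of the $L-2$ layers shows that $\sqrt k\,(F_\zeta-F(\zeta))$ is $(C\log T,2L-4)$-simple.

Take the least $l\ge1$ with $2^{-l}\le\sqrt k/T$, so that $2^l\le2T^{2/3}$. If $\|\zeta\|\le\sqrt k$, then $|F(\zeta)|\le\sqrt k$, and we obtain a real function $G_\zeta$ with
$$\|G_\zeta-F_\zeta\|_\infty\le1/T,\qquad\log\|G_\zeta\|_*\le CT^{2/3}\log^{2L-3}T.$$

*Step 3: gluing.* Put $N=\lceil T\sqrt k\rceil$. For each $\zeta=\sum_i(n_i/N)p_i$ with integers $|n_i|\le N$, let
$$\tau_\zeta(z)=\prod_i\big[1-|N\langle p_i,z\rangle-n_i|\big]_+.$$
These functions form a partition of unity on $\mathbb B$, and $\tau_\zeta(z)>0$ implies $\|\zeta-Uz\|\le1/T$. Each factor is a combination of three ReLU units, so $\|\tau_\zeta\|_*\le(CN)^k$ by (4). There are at most $(2N+1)^k$ grid points. By (5), the function $G=\sum_\zeta\tau_\zeta G_\zeta$ satisfies
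$$\|G-F\|_\infty\le2/T,\qquad\|G\|_*<B:=\exp\big(CT^{2/3}\log^{2L-3}T\big).$$

*Step 4: returning to ReLU units.* Take an expansion of $G$ whose weighted coefficient sum is at most $B$. Deleting the terms with $\|\xi_j\|>(4BT)^2$ changes it by at most $1/(4T)$. Keeping a large enough finite set of the remaining terms changes it by at most another $1/(4T)$. Take real parts, substitute $z=(x,1)/\sqrt3$, and apply Lemma A.1 to each cosine. The resulting network is within $3/T$ of $F$ and has $V\le CB(BT)^4$. ∎

### A.3 Depth-2 approximation requires exponential cost

Let $\mu_d$ be the law of $\langle u,v\rangle$ for independent uniform $u,v$. Let $P_n$ be its orthogonal polynomials, normalized by $P_n(1)=1$, and put $N_n=\binom{n+d-2}{d-2}+\binom{n+d-3}{d-2}$. We use the following standard facts (Atkinson and Han, 2012, Chapters 2 and 3).

- The functions $\sqrt{N_n}P_n$ form an orthonormal basis of $L^2(\mu_d)$, and $|P_n|\le1$ on $[-1,1]$.
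- For unit vectors $a,b$, we have $\mathbb E_u\,P_n(\langle a,u\rangle)P_j(\langle b,u\rangle)=\delta_{nj}P_n(\langle a,b\rangle)/N_n$.
- We have $P_n(t)=\mathbb E\,(t+i\sqrt{1-t^2}\,s)^n$, where $s$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.
- The operator $\Delta\psi=(1-t^2)\psi''-(d-1)t\psi'$ is symmetric on smooth functions in $L^2(\mu_d)$, and $\Delta P_n=-n(n+d-2)P_n$.

Write $\bar g(t)$ for the average of $g$ over the pairs with $\langle u,v\rangle=t$. In both of our tasks the label depends only on $t$. By Jensen's inequality, replacing $g$ by $\bar g$ does not increase the loss. The next lemma is a form of the argument of Daniely (2017).

**Lemma A.3.** *If $g\in\mathcal N_2$, then $\bar g=\sum_nc_nP_n$ in $L^2(\mu_d)$, with $\sum_nc_n^2\le3V(g)^2$.*

*Proof.* By the triangle inequality, it suffices to treat one unit with $\|w\|^2+b^2=1$. This unit is bounded by $\sqrt3$ and depends only on $\langle a,u\rangle$ and $\langle a',v\rangle$, for some unit vectors $a,a'$. Under the uniform distribution it therefore has an expansion
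$$g=\sum_{j,j'}\psi_{jj'}\sqrt{N_jN_{j'}}\,P_j(\langle a,u\rangle)P_{j'}(\langle a',v\rangle),\qquad\sum_{j,j'}\psi_{jj'}^2\le3.$$
Applying the second fact twice gives $c_n=N_n\mathbb E[g\,P_n(\langle u,v\rangle)]=\psi_{nn}P_n(\langle a,a'\rangle)$. ∎

**Lemma A.4.** *If $d\ge8$, $n\le d$ and $|t|\le1/2$, then $\sum_{j>n}|P_j(t)|\le Ce^{-n/16}$.*

*Proof.* By the third fact, $|P_j(t)|\le\mathbb E\rho^j$, where $\rho^2=1-(1-t^2)(1-s^2)$. Since $1-\rho\ge\frac38(1-s^2)$,
$$\sum_{j>n}|P_j(t)|\le\frac83\,\mathbb E\frac{\rho^n}{1-s^2}\le\frac83\big(\mathbb E\rho^{2n}\big)^{1/2}\big(\mathbb E(1-s^2)^{-2}\big)^{1/2}.$$
The density of $s$ is proportional to $(1-s^2)^{(d-4)/2}$, so the last expectation equals $\frac{(d-3)(d-5)}{(d-4)(d-6)}\le2$. When $|s|\le1/2$, we have $\rho^2\le7/16$. By (1),
$$\mathbb E\rho^{2n}\le(7/16)^n+2e^{-(d-1)/8}\le Ce^{-n/8}.\qquad∎$$

**Lemma A.5.** *There is $c_0>0$ such that, for $1\le n\le c_0d$, every polynomial $p$ of degree at most $n$ satisfies $\|p-\operatorname{sign}\|^2_{L^2(\nu_d)}\ge1-C\sqrt{n/d}$.*

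*Proof.* By symmetry we may assume that $p$ is odd and nonzero. Write $p(t)=tq(t)$ and $I=\int_{-1/2}^{1/2}q^2\,dt$.

The orthonormal Legendre polynomials of an interval are uniformly bounded on its middle half (Szegő, 1975, Theorem 7.3.3). By Cauchy–Schwarz, $q(t)^2\le C_0nI$ for $|t|\le1/4$. For small $c_0$, the interval $|t|<1/d$ thus contributes at most $I/2$ to $I$. Hence
$$\|p\|^2_{L^2(\nu_d)}\ge\frac I{4(d-2)}.$$

Next, split the integral below at $|t|=1/(4n)$. Use the pointwise bound on the inner part and Cauchy–Schwarz on the outer part:
$$|\langle p,\operatorname{sign}\rangle_{\nu_d}|\le\frac1{2(d-2)}\int_{1/d\le|t|\le1/2}\frac{|q(t)|}{|t|}\,dt\le\frac{2\sqrt{C_0nI}\,\log\frac d{4n}+\sqrt{8nI}}{2(d-2)}.$$
Therefore
$$\|p-\operatorname{sign}\|^2\ge1-\frac{\langle p,\operatorname{sign}\rangle^2}{\|p\|^2}\ge1-C\,\frac nd\log^2\frac dn\ge1-C\sqrt{n/d}.\qquad∎$$

*Proof of Proposition 3.3(b).* Put $n=\lceil16\log(d(1+V(g)))\rceil$. If $n>c_0d$, the claim is trivial for large $C$. Otherwise, Lemmas A.3 and A.4 show that $p=\sum_{j\le n}c_jP_j$ satisfies
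$$|\bar g-p|\le CV(g)e^{-n/16}\le C/d$$
almost everywhere on $[-1/2,1/2]$. By Lemma A.5,
$$\sqrt{\mathscr L(g)}\ge\|p-\operatorname{sign}\|_{L^2(\nu_d)}-C/d\ge1-C\sqrt{n/d}.$$
The claim follows by squaring when the right side is positive, and is trivial otherwise. ∎

**Lemma A.6.** *For the task of Theorem 5.2 and large $d$, every $g\in\mathcal N_2$ with $V(g)\le6\alpha K^{1+d/8}$ has $\mathscr L(g)\ge0.49$.*

*Proof.* Norms are in $L^2(\mu_d)$, and $\Pi_n$ projects onto the polynomials of degree at most $n$. Let $\psi(t)$ be $\sin\Omega t$ or $\cos\Omega t$, with $\Omega\ge d$. Then
$$\psi+\Omega^{-2}\Delta\psi=t^2\psi-(d-1)\Omega^{-2}t\psi'.$$
Since $\mathbb Et^2=1/d$ and $\mathbb Et^4\le3/d^2$, the right side has norm at most $3/\sqrt d$. By the fourth fact,
$$\|\Pi_n\psi\|\le3/\sqrt d+n(n+d)/\Omega^2.$$

Taking $n=0$ and $\psi=\cos(2Kdt)$ shows that $f^*=\sin(Kdt)$ has $\|f^*\|^2\ge1/2-o(1)$. Taking $n=\lceil\sqrt Kd\rceil$ and $\psi=f^*$ gives $\|\Pi_nf^*\|\le2/K+o(1)\le0.02+o(1)$. So for this $n$,
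$$\|f^*-\Pi_nf^*\|^2\ge0.4996-o(1).$$

For $j>n$ we have $N_j\ge(j/d)^{d-2}\ge K^{(d-2)/2}$. By Lemma A.3,
$$\|\bar g-\Pi_n\bar g\|\le\sqrt3\,V(g)K^{-(d-2)/4}\le CK^{3/2-d/8}=o(1).$$
All these estimates are uniform in $K\ge100$. Finally, $\sqrt{\mathscr L(g)}\ge\|f^*-\Pi_nf^*\|-\|\bar g-\Pi_n\bar g\|$. ∎

### A.4 Depth-3 approximation with small cost

**Lemma A.7.** *For $0<\eta\le1/2$, there is $g\in\mathcal N_2$ with $\|g-\langle u,v\rangle\|_\infty\le\eta$ and $V(g)\le C\sqrt d\log(d/\eta)$.*

*Proof.* For $w$ uniform on $\mathbb S^{d-1}$, we have $\langle u,v\rangle=\frac d2\,\mathbb E\langle w,u+v\rangle^2-1$. Put $B^2=8\log(8d/\eta)/d$ and
$$\psi(s)=2\int_0^B\big([s-b]_++[-s-b]_+\big)\,db.$$
Then $0\le\psi(s)\le s^2$, and $\psi(s)=s^2$ for $|s|\le B$. Since $\|u+v\|\le2$, (1) gives $\mathbb P(|\langle w,u+v\rangle|>B)\le\eta/(4d)$.

Hence $\frac d2\,\mathbb E\psi(\langle w,u+v\rangle)-1$ is uniformly within $\eta/2$ of $\langle u,v\rangle$. This function is an integral of ReLU units of total weight at most $2dB\sqrt{2+B^2}+1$. A fine Riemann sum gives $g$. ∎

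*Proof of Proposition 3.3(a).* Take $\eta=1/(2d)$ in Lemma A.7 and put $h=2dg$. Then $V(h)\le Cd^{3/2}\log d$, and $y\,h(x)\ge1$ on the support of the task. So $f=[h+1]_+-[h-1]_+-[1]_+$ equals $y$ there. Apply Lemma 2.1(b) with $A=3$. ∎

**Lemma A.8.** *For the task of Theorem 5.2 and $0<\theta\le1$, there is $f\in\mathcal N_L$ with $\mathscr L(f)\le3\theta/4$ and $R_L(f)^L\le CK^4d^4\log^3(Kd/\theta)$.*

*Proof.* Put $\eta=\sqrt\theta/4$ and $N=\lceil K\sqrt{2d\log(16/\theta)}\rceil$. By Lemma A.7, there is $h$ with
$$\|h-Kd\langle u,v\rangle\|_\infty\le\eta,\qquad V(h)\le B:=CKd^{3/2}\log(Kd/\theta).$$
We may assume $B\ge\pi N$.

Let $\chi$ be a piecewise linear interpolant of $\sin$ on $[-\pi N,\pi N]$ with error at most $\eta$, extended by zero. It is 1-Lipschitz and bounded by 1. It has the form $\sum_ia_i[s+b_i]_+$, with $|b_i|\le\pi N$ and $\sum_i|a_i|\le4N+2$.

The function $f=\chi\circ h$ is within $2\eta$ of $y$ unless $Kd|\langle u,v\rangle|>\pi N$. By (1), that event has probability at most $\theta/8$. Thus $\mathscr L(f)\le4\eta^2+4\theta/8=3\theta/4$. Lemma 2.1(b) bounds the cost. ∎

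### A.5 Existence of interpolants with total weight $\tilde O(\sqrt m)$

*Proof of Lemma 4.4.* The second claim follows from the first by Lemma 2.1(a). For the first, we assign each input to a spectral scale of the distribution and fit each scale separately.

*Step 1: scales.* Let $\Sigma=\mathbb E\,xx^\top$, which has trace 2, and put $J=\lceil\log_2m\rceil$. For $0\le j<J$, let $U_j$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $2^{1-j}$. Then $U_0=0$ and $\operatorname{rank}U_j\le2^j$. Put $U_J=I$. For $1\le j\le J$, put $Q_j=I-U_{j-1}$, so that $\|Q_j\Sigma Q_j\|_{\rm op}\le2^{2-j}$.

The *level* of $x$ is the least $j\ge1$ with $\|(I-U_j)x\|\le r/4$. If $x$ has level $j$, then $\|Q_jx\|>r/4$. If in addition $x'\in\mathcal X_d$ and $\rho=\|x-x'\|\ge r$, then
$$\rho^2/2=\langle x,x-x'\rangle\le\sqrt2\,\|U_j(x-x')\|+r\rho/4,$$
and so $\|U_j(x-x')\|\ge r^2/6$. Put $\sigma^2=288r^{-4}\log m$ and $\kappa_j(x,x')=\exp(-\sigma^2\|U_j(x-x')\|^2/2)$. We have shown that
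$$\kappa_j(x,x')\le m^{-4}\quad\text{whenever $x$ has level $j$ and }\|x-x'\|\ge r.\tag{6}$$

*Step 2: an approximate interpolant.* Let $q_j(x)=f^*(x)\,Q_jx/\|Q_jx\|^2$ if $x$ has level $j$, and let $q_j(x)=0$ otherwise. Then $\|q_j\|\le4/r$ and $\sum_j\langle q_j(x),x\rangle=f^*(x)$. Define
$$g_j(x)=\sum_{i=1}^m\langle q_j(x_i),x\rangle\,\kappa_j(x_i,x).$$
The sample is $r$-separated with probability at least $0.95$. In that case, (6) shows that $\sum_jg_j$ fits every label to within $Cm^{-3}$. The caps (2) remove the residuals with total weight at most $C$.

Let $V_S(h)$ be the infimum of $V$ over networks that agree with $h$ on the sample inputs. This is a norm on the finite-dimensional space of functions on those inputs, so it is continuous and convex. It suffices to prove
$$\mathbb E\,V_S(g_j)\le C\sqrt m\log^3m\qquad(1\le j\le J).\tag{7}$$
Indeed, summing over $j$ and applying Markov's inequality then gives $V_S(\sum_jg_j)\le C\sqrt m\log^4m$ with probability at least $0.95$.

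*Step 3: random features.* Fix $j$. Independently of the sample, draw $w\sim N(0,\sigma^2U_j)$ and an independent phase $\vartheta$ uniform on $[0,2\pi]$. Put $\zeta_i=q_j(x_i)\cos(\langle w,x_i\rangle+\vartheta)$ and $a=\sum_i\zeta_i$. Then
$$g_j(x)=2\,\mathbb E_{w,\vartheta}\big[\langle a,x\rangle\cos(\langle w,x\rangle+\vartheta)\big].$$
Let $\bar w$ be the projection of $w$ onto the span of the sample inputs, and put
$$B=1+\max_l|\langle w,x_l\rangle|,\qquad H=1+\max_l|\langle a,x_l\rangle|.$$

Extending the identity function on $[-1,1]$ to a smooth, odd, $2\pi$-periodic function gives $s=\sum_{n\ge1}\beta_n\sin(ns)$ for $|s|\le1$, with $\sum_nn^2|\beta_n|<\infty$. Apply this to $s=\langle a,x\rangle/H$. On the sample, $\sin(ns)\cos(\langle w,x\rangle+\vartheta)$ is an average of two sinusoids with frequency vectors $\bar w\pm na/H$. The inner products of these vectors with the sample inputs are at most $B+n$ in absolute value. Lemma A.1 and convexity now give
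$$V_S(g_j)\le C\,\mathbb E_{w,\vartheta}\big[B\,\big(H(\|\bar w\|+B)+\|a\|\big)\big].\tag{8}$$

*Step 4: moments.* Expectations are now over $S$, $w$ and $\vartheta$. Given $S$, the variables $\langle w,x_l\rangle$ are centered Gaussians of variance at most $2\sigma^2$. The covariance of $\bar w$ has trace at most $\sigma^2\min(m,\operatorname{rank}U_j)\le\sigma^22^j$. Hence
$$(\mathbb EB^4)^{1/4}\le C\log m,\qquad\big(\mathbb E(\|\bar w\|+B)^4\big)^{1/4}\le C2^{j/2}\log m.$$

Let $\bar\zeta=\mathbb E[\zeta_1\mid w,\vartheta]$. For independent inputs $x,x'$, the spread assumption and (6) give
$$\mathbb E\|\bar\zeta\|^2=\tfrac12\,\mathbb E\big[\langle q_j(x),q_j(x')\rangle\,\kappa_j(x,x')\big]\le Cm^{-2}.$$
The $\zeta_i$ are bounded and conditionally independent, so $\mathbb E\|a\|^2\le Cm$. Next,
$$|\langle a,x_l\rangle|\le C+\sqrt2\,m\|\bar\zeta\|+\Big|\sum_{i\ne l}\langle\zeta_i-\bar\zeta,x_l\rangle\Big|.$$
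Given $w$, $\vartheta$ and $x_l$, the terms of the last sum are independent, centered and bounded by $C$. Each has variance at most $(4/r)^4\,x_l^\top Q_j\Sigma Q_jx_l\le C2^{-j}$. Bernstein's inequality and a union bound over $l$ yield
$$(\mathbb EH^2)^{1/2}\le C\big(\sqrt{m2^{-j}\log m}+\log m\big)\le C\sqrt{m2^{-j}}\,\log m,$$
where we used $2^j\le2m$. Apply Hölder's inequality to the expectation of (8). The factors $2^{j/2}$ and $2^{-j/2}$ cancel, which proves (7). ∎

### A.6 Estimation error bound

*Proof of Lemma 4.2.* (a) We use two published bounds.

First, consider bias-free depth-$L$ ReLU networks whose layers have Frobenius norm at most 1. On any $n$ points of the unit ball, their Rademacher complexity is at most $C/\sqrt n$ (Neyshabur et al., 2015, Theorem 1; Golowich et al., 2018, Theorem 1).

Second, suppose the squared loss is bounded by $b$ on a class whose worst-case Rademacher complexity on $n$ points is $\mathscr R_n$. Theorem 1 of Srebro et al. (2010) implies that, with probability at least $1-\delta$, every $f$ in the class satisfies
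$$\mathscr L(f)\le\mathscr L_S(f)+\sqrt{Z\mathscr L_S(f)}+Z,\qquad Z=C\Big(\mathscr R_n^2\log^3n+\frac{b\log(2/\delta)}n\Big).$$

By Lemma 2.1(c), the class $\{R_L\le M\}$ has $b\le CM^L$ and $\mathscr R_n^2\le CM^L/n$. This proves (a).

(b) The loss of $f_0$ lies in $[0,CM^L]$ and has mean at most $3\theta/4$. By the multiplicative Chernoff bound, $\mathscr L_S(f_0)\le\theta$ with probability at least $1-\delta/2$ once $|S|\ge CM^L\theta^{-1}\log(2/\delta)$. On this event, the output $f$ has $R_L(f)\le\alpha M$ and $\mathscr L_S(f)\le\alpha\theta$.

Apply (a) with $\alpha M$ and $\delta/2$. The stated sample size makes $Z\le\theta/2$, so
$$\mathscr L(f)\le2\mathscr L_S(f)+2Z\le3\alpha\theta.\qquad∎$$
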